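# Minimax Rates for Hilbert Space Embeddings of Conditional Distributions at a Point

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the Hilbert space embedding of a conditional distribution can be estimated at a given point. Song, Huang, Smola and Fukumizu (2009) stated a rate of at best $m^{-1/4}$ from $m$ observations, assuming that the feature of the point lies in the range of the covariance operator. Under this assumption alone, we show that the optimal rate is $m^{-1/2}$. A one-pass estimator attains it without tuning, whereas ridge regression cannot beat $m^{-1/3}$ in the worst case. More generally, we find the minimax exponent for all source conditions on the point and on the conditional distribution, and for every embedding index. The bounds match up to constants, except on one critical surface where a logarithmic gap remains.

## 1. Introduction

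A conditional embedding represents $P(Y|X=x)$ by an element $\mu_{Y|x}$ of a reproducing kernel Hilbert space (RKHS). Theorem 6 of Song et al. (2009) states that a ridge estimate of $\mu_{Y|x}$ has error $O_p((m\lambda)^{-1/2}+\lambda^{1/2})$ when $k(x,\cdot)$ is in the range of the covariance operator. Later work obtained sharp rates in global norms (Li et al., 2022; 2024), and for single linear functionals of a regression function that belongs to the RKHS (Mou et al., 2023; Tuo & Zou, 2024).

In this paper we treat the pointwise problem without requiring conditional expectations to belong to the RKHS. Let $a$ measure the regularity of the point, $b$ the regularity of the conditional distribution, and $\gamma$ the capacity of the kernel (Definition 1). Our contributions are the following.

1. We prove that the minimax rate is
$$m^{-s/\max\{2s,\,2b,\,\gamma\}},\qquad s=a+b-\tfrac12 .$$
This is exact up to constants unless $a>\frac12$ and $2s=\gamma<1$, where it is exact up to a power of $\log m$.
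2. The hypothesis of Song et al. is the case $a=1$, $b=0$, $\gamma=1$. There we obtain the rate $m^{-1/2}$ with an explicit constant. We also show that their estimator cannot beat $m^{-1/3}$, even if an oracle chooses $\lambda$.
3. We show that not knowing $P(X)$ worsens the exponent exactly when $\gamma>\max\{2s,2b\}$.

## 2. Hilbert Space Embedding

We observe $m$ i.i.d. pairs $(x_i,y_i)$. Both kernels in Table 1 are measurable and bounded by one, and both RKHSs are separable.

*Table 1. Notation*

| random variable | $X$ | $Y$ |
|---|---|---|
| kernel | $k$ | $l$ |
| RKHS | $\mathcal F$ | $\mathcal G$ |
| feature map | $\varphi$ | $\phi$ |
| observed feature | $\varphi_i=\varphi(x_i)$ | $\phi_i=\phi(y_i)$ |

**Covariance operators.** Write $(g\otimes f)u=\langle f,u\rangle g$, and set
$$C=\mathbb E[\varphi(X)\otimes\varphi(X)],\qquad C_{YX}=\mathbb E[\phi(Y)\otimes\varphi(X)].$$
Hats denote empirical versions. These operators are uncentered, as is now customary (see Klebanov et al., 2020). We also cover the centered versions when comparing with Song et al. For operators into $\mathcal G$, $\|\cdot\|$ is the Hilbert–Schmidt norm.

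Let $J:\mathcal F\to L^2(P_X)$ be the inclusion, so that $C=J^*J$, and let $L=JJ^*$. Both spectra lie in $[0,1]$. Put $F(z)=\mathbb E[\phi(Y)|X=z]$ and $\varepsilon_i=\phi_i-F(x_i)$. Given the inputs, the $\varepsilon_i$ are independent and centered, with second moments at most one.

We identify $F$ isometrically with the operator $M:L^2(P_X)\to\mathcal G$ given by $Mu=\mathbb E[u(X)F(X)]$. Then $\|M\|\le1$ and $C_{YX}=MJ$. In the same way, the function $z\mapsto U\varphi(z)$ corresponds to $UJ^*$.

**Ridge regression.** Let $\mathcal U_\lambda=C_{YX}(C+\lambda)^{-1}$ and $\hat{\mathcal U}_\lambda=\hat C_{YX}(\hat C+\lambda)^{-1}$. Direct calculation gives
$$\mathcal A(\lambda):=\mathbb E\|F(X)-\mathcal U_\lambda\varphi(X)\|^2+\lambda\|\mathcal U_\lambda\|^2=\lambda\|M(L+\lambda)^{-1/2}\|^2,$$
$$\hat{\mathcal U}_\lambda-\mathcal U_\lambda=\Xi(\hat C+\lambda)^{-1},\qquad \Xi=\frac1m\sum_i\big[(\phi_i-\mathcal U_\lambda\varphi_i)\otimes\varphi_i-\lambda\mathcal U_\lambda\big].\tag{1}$$
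The summands of $\Xi$ have mean zero.

**Regularity.** We allow any known *query* $v\in\mathcal F$. Conditioning on $X=x$ corresponds to $v=\varphi(x)$.

**Definition 1** *Let $a,b\ge0$, $\gamma\in(0,1]$ and $R\ge4$, with $s:=a+b-\frac12>0$. A law of $(X,Y)$ belongs to $\mathcal P(a,b,\gamma,R)$ if*

- *(Q) $v=C^ah$ with $\|h\|\le R$;*
- *(S) $M=WL^b$ with $\|W\|\le R$;*
- *(E) almost surely, $\varphi(X)=C^{(1-\gamma)/2}h_X$ with $\|h_X\|\le R$.*

Zeroth powers are identities, so (S) with $b=0$ and (E) with $\gamma=1$ hold for every law. Conditions (S) and (E) are the source and embedding conditions of Fischer & Steinwart (2020) and Li et al. (2022). The misspecified case is $b<\frac12$.

On continuous domains, (Q) often fails for $v=\varphi(x)$ and $a=1$ (Fukumizu et al., 2013). Under (E), it holds at almost every point with $a=(1-\gamma)/2$. Large values of $a$ arise naturally in Section 6.

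Below, $\lesssim$ hides constants depending only on $(a,b,\gamma,R)$. For $0<\lambda\le1$ and $p\geq 0$, spectral calculus gives
$$\|(C+\lambda)^{-p}v\|\le R\lambda^{\min(a-p,0)},\qquad \mathcal A(\lambda)\le R^2\lambda^{\min(2b,1)}.\tag{2}$$
For all $\lambda>0$ it gives, almost surely,
$$\langle\varphi(X),(C+\lambda)^{-1}\varphi(X)\rangle\le R^2\lambda^{-\gamma}.\tag{3}$$

**Lemma 2** *Under (Q) and (S), the limit $\mu=\lim_{\lambda\downarrow0}\mathcal U_\lambda v$ exists. For bounded $g$,*
$$\|C_{YX}g(C)v-\mu\|\le\|W\|\|h\|\sup_{0\le\sigma\le1}\sigma^s|1-\sigma g(\sigma)|.\tag{4}$$

**Proof** Take the polar decomposition $J=OC^{1/2}$, which satisfies $L^bO=OC^b$. Then $C_{YX}g(C)v=WOC^{s+1}g(C)h$. Thus (4) holds with $\mu=WOC^sh$. For $g(\sigma)=(\sigma+\lambda)^{-1}$, the supremum is at most $\lambda^{\min(s,1)}$. ■

For $v=\varphi(x)$ we write $\mu=\mu_{Y|x}$. When $a=1$ this equals $C_{YX}h=C_{YX}C^{-1}\varphi(x)$, the expression used by Song et al. If $b>0$, or if $\mathcal F$ is dense in $L^2(P_X)$, then $\mathcal U_\lambda\varphi\to F$ in $L^2$. In those cases $\mu_{Y|x}=\mathbb E[\phi(Y)|X=x]$ for almost every $x$ that satisfies (Q).

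## 3. Optimal Rates for Conditional Embeddings

We now state the main result. Put $\theta=\max\{2s,2b,\gamma\}$, and call the parameters *critical* if $a>\frac12$ and $2s=\gamma<1$.

**Theorem 3** *Let $m\ge2$ and $\mathcal P=\mathcal P(a,b,\gamma,R)$.*

*(i) For all kernels and every query, there is an estimator with*
$$\sup_{P\in\mathcal P}\mathbb E\|\hat\mu-\mu\|\lesssim m^{-s/\theta}.$$
*For critical parameters, the right side is multiplied by $\log^4m$.*

*(ii) There are kernels and a point $x$, independent of $m$, for which every estimator satisfies*
$$\sup_{P\in\mathcal P}\mathbb E\|\hat\mu-\mu_{Y|x}\|\gtrsim m^{-s/\theta}.$$

**Proof** Part (i) follows from Theorems 6, 9 and 10. We prove (ii).

Use linear kernels, with $X$ in the unit ball of $\mathbb R^3$ and $Y\in\{-1,1\}$. Fix $x$ of norm $11^{-a}$. Given $\lambda\in(0,1]$, choose an orthonormal basis $e_0,e_1,e_2$ in which $x=\kappa e_0+(\lambda/11)^ae_1$. We construct two pairs of laws $P_\pm$, each with $\mathbb E[Y|X]=\langle f_\pm,X\rangle$.

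*First pair.* Take $\lambda=1$ if $s\ge b$, and $\lambda=m^{-1/(2b)}$ otherwise. Let $X$ be uniform on $\{e_0,\sqrt\lambda e_1\}$. Set $\epsilon=11^{-b}/(4\sqrt m)$ and $f_\pm=\pm\epsilon\lambda^{-1/2}e_1$. The Kullback–Leibler divergence between the laws of the two samples is at most $2m\epsilon^2\le\frac18$. Their total variation distance is therefore at most $\frac14$.

*Second pair.* Take $\lambda=m^{-1/\gamma}$ and $\epsilon=(\lambda/11)^b$. Under $P_\pm$, let $X$ equal
$$e_0,\qquad \sqrt\lambda\,e_2,\qquad \sqrt{m\lambda/2}\,(e_1\mp e_2)$$
with probabilities $\frac12-\frac1{4m}$, $\frac12$ and $\frac1{4m}$. Set $f_\pm=\epsilon\lambda^{-1/2}(e_2\pm e_1)$. The conditional means at the three points are $0,\epsilon,0$. The laws differ only in the position of the third point, so the samples are again within total variation $\frac14$. On the span of $e_1,e_2$,
$$C=\frac\lambda8\begin{pmatrix}1&\mp1\\ \mp1&5\end{pmatrix}\succeq\frac\lambda{11}I.$$

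*Membership in $\mathcal P$.* In both pairs, $e_0$ is an eigenvector of $C$ with eigenvalue at least $\frac14$. The other support points have squared norm at most $\lambda^{1-\gamma}$. They span an invariant subspace that contains $e_1$ and $f_\pm$, on which $C\succeq\lambda/11$. On the support, $|F|\le\epsilon\le(\lambda/11)^b$. Hence
$$\|C^{-a}x\|^2\le2,\qquad \|L^{-b}F\|_{L^2}\le1,\qquad \|C^{(\gamma-1)/2}X\|^2\le11.$$

*Separation.* The targets are $\mu_\pm=\langle f_\pm,x\rangle=\pm\epsilon\lambda^{-1/2}(\lambda/11)^a$. By Le Cam's two-point inequality, every estimator has risk at least $\frac38|\mu_+-\mu_-|$ under one law of each pair. This is of order $m^{-s/\max\{2s,2b\}}$ for the first pair and $m^{-s/\gamma}$ for the second. ■

These covariance operators have rank at most three, so an additional assumption on the rate of eigenvalue decay cannot improve the exponent.

**Known marginal.** If $P(X)$ is known, take $g(\sigma)=\sigma^{-1}1\{\sigma\ge\tau\}$ with $\tau=m^{-1/\max\{2s,2b\}}$. By (4), $\hat C_{YX}g(C)v$ has bias at most $R^2\tau^s$. Its variance is at most $R^2\tau^{\min(2a-1,0)}/m\le R^2\tau^{2s}$. The first pair above shares one marginal, so the rate $\tau^s$ is optimal. The term $\gamma$ in $\theta$ is thus the cost of an unknown marginal.

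## 4. Estimating Conditional Embeddings

We use three estimators, one for each part of the parameter range.

**One pass through the data.** Let $n=\lfloor m/2\rfloor$, $\eta\in(0,1]$ and $\tau=1/(n\eta)$. Starting from $U_0=0$, set
$$U_t=U_{t-1}+\eta(\phi_t-U_{t-1}\varphi_t)\otimes\varphi_t,\qquad \bar U=\frac1n\sum_{t=n+1}^{2n}U_t.\tag{5}$$
This is tail-averaged stochastic gradient descent. Its mean is exactly of the form $C_{YX}g(C)$, so (4) accounts for all of its bias.

**Theorem 4** *For every law, $\mathbb E\bar U=C_{YX}g(C)$ with $0\le1-\sigma g(\sigma)\le e^{-\sigma/\tau}$. For every $v$,*
$$\mathbb E\|\bar Uv-\mathbb E\bar Uv\|^2\le\frac{16}n\|(C+\tau)^{-1/2}v\|^2+\frac{32}n\|(C+\tau)^{-1}v\|^2\mathcal A(\tau).$$

**Proof** Let $\zeta_t$ be $(\phi_t-U_{t-1}\varphi_t)\otimes\varphi_t$ minus its conditional mean given the past. Then $U_t=U_{t-1}(I-\eta C)+\eta(C_{YX}+\zeta_t)$, and so
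$$\bar U=\sum_{t=1}^{2n}(C_{YX}+\zeta_t)g_t(C),\qquad g_t(\sigma)=\frac\eta n\sum_{j=\max(t,n+1)}^{2n}(1-\eta\sigma)^{j-t}.$$
For $g=\sum_tg_t$ we have $1-\sigma g(\sigma)=\frac1n\sum_{j=n+1}^{2n}(1-\eta\sigma)^j$, which proves the first claim. Also,
$$0\le g_t(\sigma)\le\min\Big\{\eta,\frac1{n\sigma}\Big\}\le\frac2{n(\sigma+\tau)}.\tag{6}$$
The vectors $u_t=g_t(C)v$ are deterministic. By martingale orthogonality, the variance is at most
$$\sum_t\mathbb E\big[\langle\varphi_t,u_t\rangle^2\|\phi_t-U_{t-1}\varphi_t\|^2\big].\tag{7}$$
Split $U_t=V_t+Z_t$, where $V_t$ and $Z_t$ follow (5) with responses $F(x_t)$ and $\varepsilon_t$ respectively.

Given all inputs, $Z_t$ is centered and the mean of $Z_t^*Z_t$ is at most $\eta I$. This follows by induction from
$$\eta(I-\eta\varphi_t\otimes\varphi_t)^2+\eta^2\varphi_t\otimes\varphi_t\preceq\eta I.$$
With $e_t=F(x_t)-V_{t-1}\varphi_t$, the conditional mean of $\|\phi_t-U_{t-1}\varphi_t\|^2$ is therefore at most $2+\|e_t\|^2$.

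To control $e_t$ we use the potential argument of Cesa-Bianchi et al. (1996). Fix a Hilbert–Schmidt operator $U$. Write $e_t=d_t+p_t$, where $d_t=F(x_t)-U\varphi_t$ and $p_t=(U-V_{t-1})\varphi_t$. Then
$$\|U-V_t\|^2-\|U-V_{t-1}\|^2\le\eta\big(\|e_t\|^2-2\langle e_t,p_t\rangle\big)=\eta\big(\|d_t\|^2-\|p_t\|^2\big).$$
Summing gives
$$\sum_t\|p_t\|^2\le\|U\|^2/\eta+\sum_t\|d_t\|^2.\tag{8}$$
Taking $U=\mathcal U_\tau$ yields $\sum_t\mathbb E\|e_t\|^2\le8n\mathcal A(\tau)$. Hence (7) is at most
$$2\sum_t\|C^{1/2}u_t\|^2+8n\mathcal A(\tau)\max_t\|u_t\|^2.$$
Now apply (6). ■

The first consequence is a direct strengthening of Theorem 6 of Song et al.

**Theorem 5** *Suppose only that $v=Ch$. For even $m$ and $\eta=1$,*
$$\mathbb E\|\bar Uv-C_{YX}h\|^2\le98\|h\|^2/m.$$

**Proof** Use (4) with $W=M$ and $s=\frac12$. The squared bias is at most $\|h\|^2\sup_\sigma\sigma e^{-2n\sigma}\le\|h\|^2/n$. Since $\mathcal A(\tau)\le1$, the variance is at most $48\|h\|^2/n$. ■

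The same rate holds for centered covariance operators. Apply (5) to the $\lfloor m/2\rfloor$ pairs $\frac12(\varphi_{2i}-\varphi_{2i-1})$, $\frac12(\phi_{2i}-\phi_{2i-1})$. These lie in the unit balls, and their second moments are half the centered covariances. So $h$ is replaced by $2h$ and the target is unchanged.

**Theorem 6** *If $\theta\ge1$, then (5) with $\tau=n^{-1/\theta}$ satisfies $\mathbb E\|\bar Uv-\mu\|^2\lesssim m^{-2s/\theta}$ on $\mathcal P$.*

**Proof** The step size $\eta=n^{1/\theta-1}$ is at most one. By (4), the bias is $\lesssim\tau^s$. By Theorem 4 and (2), the variance is
$$\lesssim\tau^{\theta+\min(2a-1,0)}+\tau^{\theta+\min(2a-2,0)+\min(2b,1)}.$$
The first exponent is at least $2s$, because $\theta\ge\max\{2s,2b\}$. If $a\ge1$, the second is at least $\theta$. If $a<1$, it equals $\theta+2s-1$ or $\theta+2a-1$. In each case it is at least $2s$. ■

**Small regularization.** When $\theta<1$ we need $\lambda$ as small as $m^{-1/\gamma}$. At that scale $\hat C+\lambda$ need not be comparable to $C+\lambda$ with high probability. The next lemma gives a comparison in expectation.

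**Lemma 7** *Assume (E), and let $\hat C$ be computed from $n$ inputs, where $n\lambda^\gamma\gtrsim1$. Then $\mathbb E(\hat C+\lambda)^{-1}\preceq c\,(C+\lambda)^{-1}$ with $c\lesssim1$.*

**Proof** Changing $\lambda$ by a bounded factor changes both sides by bounded factors, so assume $n\lambda^\gamma\ge1$. Let $T=\lfloor\log_2n\rfloor$. For $1\le j\le T$, take disjoint subsamples of sizes $n_j=\lfloor n2^{-j}\rfloor\ge n2^{-j-1}$, with empirical covariances $\hat C_j$. Let $\lambda_j=4^{j/\gamma}\lambda$.

Fix $z_1\in\mathcal F$ and define
$$u_j=(C+\lambda_j)^{-1}z_j,\qquad z_{j+1}=(C-\hat C_j)u_j,\qquad q_j=\mathbb E\langle z_j,u_j\rangle.$$
Telescoping gives
$$z_1=\sum_{j=1}^T(\hat C_ju_j+\lambda_ju_j)+z_{T+1}.\tag{9}$$
The vector $u_j$ is independent of subsample $j$. By (3),
$$q_{j+1}\le\frac{R^2\lambda_{j+1}^{-\gamma}}{n_j}\,\mathbb E\langle u_j,Cu_j\rangle\le R^22^{-j}q_j.\tag{10}$$

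Write $\|z\|_*^2=\langle z,(\hat C+\lambda)^{-1}z\rangle$. Since $\hat C+\lambda$ dominates both $(n_j/n)\hat C_j$ and $\lambda I$,
$$\mathbb E\|\hat C_ju_j\|_*^2\le2^{j+1}q_j,\qquad \mathbb E\|\lambda_ju_j\|_*^2\le4^{j/\gamma}q_j.$$
Since $\lambda_{T+1}\ge1\ge\|C\|_{\rm op}$, we also have $\mathbb E\|z_{T+1}\|_*^2\le2\cdot4^{(T+1)/\gamma}q_{T+1}$. Minkowski's inequality, (9) and (10) now give
$$(\mathbb E\|z_1\|_*^2)^{1/2}\lesssim\sqrt{q_1}\sum_{j\ge1}2^{j/\gamma}R^{j-1}2^{-j(j-1)/4}\lesssim\sqrt{q_1}.$$
Finally, $q_1\le\langle z_1,(C+\lambda)^{-1}z_1\rangle$. ■

**Lemma 8** *In the setting of Lemma 7, with $n\ge2$,*
$$\lambda\,\mathbb E\|\hat{\mathcal U}_\lambda-\mathcal U_\lambda\|^2\lesssim(n\lambda^\gamma)^{-1}\,\mathbb E\|\phi(Y)-\mathcal U_\lambda\varphi(X)\|^2.$$
*The same holds with any square-integrable $\mathcal G$-valued response in place of $\phi(Y)$.*

**Proof** By (1), $\lambda\|\hat{\mathcal U}_\lambda-\mathcal U_\lambda\|^2\le\|\Xi(\hat C+\lambda)^{-1/2}\|^2$. Divide the sample into two parts of size at least $n/3$, with covariances $\hat C_1,\hat C_2$, and write $\Xi=\Xi_1+\Xi_2$ accordingly. We have $(\hat C+\lambda)^{-1}\preceq3(\hat C_2+\lambda)^{-1}$, and the right side is independent of $\Xi_1$. By Lemma 7 and (3),
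$$\mathbb E\|\Xi_1(\hat C+\lambda)^{-1/2}\|^2\lesssim\mathbb E\|\Xi_1(C+\lambda)^{-1/2}\|^2\le\frac{R^2}{n\lambda^\gamma}\mathbb E\|\phi(Y)-\mathcal U_\lambda\varphi(X)\|^2.$$
The term $\Xi_2$ is symmetric. ■

**Theorem 9** *If $\theta<1$ and $a\le\frac12$, then $\lambda=m^{-1/\theta}$ gives $\mathbb E\|\hat{\mathcal U}_\lambda v-\mu\|\lesssim m^{-s/\theta}$ on $\mathcal P$.*

**Proof** Let $A=(\hat C+\lambda)^{-1}$, $w_i=\langle\varphi_i,Av\rangle/m$ and $\rho=\lambda Av$. Then $v=\sum_iw_i\varphi_i+\rho$, and
$$q:=\langle v,Av\rangle=m\sum_iw_i^2+\|\rho\|^2/\lambda.$$
Moreover,
$$\hat{\mathcal U}_\lambda v-\mathcal U_\lambda v=\sum_iw_i\varepsilon_i+\Big[\sum_iw_i\big(F(x_i)-\mathcal U_\lambda\varphi_i\big)-\mathcal U_\lambda\rho\Big].$$
The first term has second moment at most $\mathbb Eq/m$. By two applications of Cauchy–Schwarz, the bracket has expected norm at most $(\mathcal A(\lambda)\,\mathbb Eq)^{1/2}$. Lemma 7 and (2) give $\mathbb Eq\lesssim\lambda^{2a-1}$ and $\mathcal A(\lambda)\lesssim\lambda^{2b}$. Also $1/m\le\lambda^{2b}$. Both terms therefore contribute $\lesssim\lambda^s$, as does $\|\mathcal U_\lambda v-\mu\|$ by (4). ■

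**A cascade of ridge regressions.** The remaining case is $\theta<1$ and $a>\frac12$. Here $\theta=\max\{2s,\gamma\}$ and $\alpha:=a-\frac12\in(0,\frac12)$. We begin with a lightly regularized fit. We then correct it repeatedly on fresh data, *increasing* the regularization each time.

Let $\Lambda=(\log^8m/m)^{1/\gamma}$. Put $\lambda_0=\Lambda$ for critical parameters, and $\lambda_0=m^{-1/\theta}$ otherwise. Let $\lambda_j=2^j\lambda_0$ for $0\le j\le T$, where $\frac12<\lambda_T\le1$. Take disjoint batches $B_j$ of sizes
$$n_j=\Big\lfloor\frac m{4(1+\min\{j,T-j\})^2}\Big\rfloor,$$
which sum to less than $m$. Starting from $U_{-1}=0$, set
$$U_j=\arg\min_U\ \frac1{n_j}\sum_{i\in B_j}\|\phi_i-U\varphi_i\|^2+\lambda_j\|U-U_{j-1}\|^2.\tag{11}$$
We may assume that $m$ exceeds any constant depending on $(a,b,\gamma,R)$. Smaller $m$ are covered by the estimate zero, since $\|\mu\|\le R^2$.

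**Theorem 10** *If $\theta<1$ and $a>\frac12$, then for such $m$ we have $\mathbb E\|U_Tv-\mu\|\lesssim\lambda_0^s$ on $\mathcal P$.*

**Proof** Note that $T\lesssim\log m$ and $m^{-1/2}\le\lambda_0^s$. Split $U_j=V_j+Z_j$, where $V_j$ and $Z_j$ follow (11) with responses $F(x_i)$ and $\varepsilon_i$. Write $\Sigma_j=C+\lambda_j$ and $v_j=\big(\prod_{i>j}\lambda_i\Sigma_i^{-1}\big)v$. Then
$$\|v_j\|\le R(2\lambda_j)^a.\tag{12}$$
For $j<T$ this follows from the factor $i=j+1$, because $a\le1$. For $j=T$ it follows from $2\lambda_T>1$.

*Step 1: the signal.* Let $D_j=M-V_jJ^*$, which represents the residual function $F-V_j\varphi$. The increment $V_j-V_{j-1}$ is the ridge fit of the previous residual on $B_j$. Write it as $D_{j-1}J\Sigma_j^{-1}+\xi_j$, the population fit plus an error. With $S_j=\lambda_j(L+\lambda_j)^{-1}$,
$$D_j=D_{j-1}S_j-\xi_jJ^*.\tag{13}$$

Put $\kappa_j=(\mathbb E\|D_{j-1}S_j\|^2)^{1/2}$ and $\delta_j=(n_j\lambda_j^\gamma)^{-1/2}$. Since $m\lambda_0^\gamma\ge1$, we have $\delta_j\lesssim(1+j)2^{-j\gamma/2}$. Lemma 8, applied conditionally on the earlier batches, gives
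$$(\mathbb E\|\xi_j\|^2)^{1/2}\lesssim\delta_j\lambda_j^{-1/2}\kappa_j.\tag{14}$$
Now $S_{j+1}$ is a contraction and $\|J^*S_{j+1}\|_{\rm op}\le(2\lambda_j)^{1/2}$. So (13) and (14) imply $\kappa_{j+1}\le(1+c\delta_j)\kappa_j$ with $c\lesssim 1$. The $\delta_j$ are summable, and hence $\kappa_j\lesssim\kappa_0\le R\lambda_0^b$ for all $j$.

Let $r=OC^\alpha h$, so that $v=J^*r$ and $\mu=Mr$. Iterating (13) gives
$$\mu-V_Tv=D_Tr=MS_0\cdots S_Tr-\sum_j\xi_jv_j.$$
The first term has norm at most $R^2\lambda_0^s$. By (12) and (14), the sum has expected norm
$$\lesssim\lambda_0^b\sum_j\lambda_j^{\alpha-\gamma/2}n_j^{-1/2}.\tag{15}$$
There are three cases.

- If $\alpha<\gamma/2$, use $n_j\gtrsim m/(1+j)^2$. Then (15) is $\lesssim\lambda_0^s(m\lambda_0^\gamma)^{-1/2}\le\lambda_0^s$.
- If $\alpha>\gamma/2$, use $n_j\gtrsim m/(1+T-j)^2$. Then (15) is $\lesssim m^{-1/2}$.
- If $\alpha=\gamma/2$, then (15) is $\lesssim\lambda_0^bm^{-1/2}\log^2m$. For $b>0$ this is $\lesssim m^{-1/2}$. For $b=0$ the parameters are critical, and $\lambda_0^s=m^{-1/2}\log^4m$.

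Thus $\mathbb E\|V_Tv-\mu\|\lesssim\lambda_0^s$.

*Step 2: the weights of the noise.* Let $\hat C_j$ be the covariance of batch $j$, and $A_j=(\hat C_j+\lambda_j)^{-1}$. Define $\rho_T=v$ and $\rho_{j-1}=\lambda_jA_j\rho_j$, so that $\|\rho_{j-1}\|\le\|\rho_j\|$. Unrolling (11) gives
$$Z_Tv=\sum_j\frac1{n_j}\sum_{i\in B_j}\langle\varphi_i,A_j\rho_j\rangle\varepsilon_i.$$
Given the inputs, its second moment is at most
$$\Omega=\sum_j\langle\rho_j,A_j\rho_j\rangle/n_j.$$
It remains to prove $\mathbb E\Omega\lesssim\lambda_0^{2s}$.

*Step 3: concentration.* We use the following inequality of Minsker (2017, Theorem 3.1 and Section 3.2). Let $G_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|G_i\|_{\rm op}\le N$. Let $\Gamma=\sum_i\mathbb EG_i^2$ and $\nu=\|\Gamma\|_{\rm op}$. If $t>0$ and $t^2\ge\nu+Nt/3$, then
$$\Pr\Big(\Big\|\sum_iG_i\Big\|_{\rm op}>t\Big)\le14\,\frac{\operatorname{tr}\Gamma}\nu\exp\Big(-\frac{t^2/2}{\nu+Nt/3}\Big).$$

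For $i\in B_j$ let $\psi_i=(C+\Lambda)^{-1/2}\varphi_i$, and put $N=R^2\Lambda^{-\gamma}$. Take $G_i$ to be the direct sum of $\psi_i\otimes\psi_i-\mathbb E[\psi_i\otimes\psi_i]$ and a scalar block $\pm\sqrt N$ with an independent fair sign. By (3), $\|G_i\|_{\rm op}\le N$, $\nu=n_jN$ and $\operatorname{tr}\Gamma\le(N+1)\nu$.

Set $\delta=\log^{-3/2}m$ and $t=n_j\delta$. Then $n_j\delta^2/N\gtrsim\log^3m$. Consequently, the event
$$\max_j\|(C+\Lambda)^{-1/2}(\hat C_j-C)(C+\Lambda)^{-1/2}\|_{\rm op}\le\delta\tag{16}$$
fails with probability smaller than any power of $1/m$. Since always $\Omega\le2R^2/\lambda_0$, it suffices to bound $\Omega$ on (16).

*Step 4: levels with $\lambda_j\ge\Lambda$.* At these levels, (16) gives $\|\Sigma_j^{1/2}A_j\Sigma_j^{1/2}\|_{\rm op}\le2$. The resolvent identity reads
$$\rho_{i-1}=\lambda_i\Sigma_i^{-1}\big[\rho_i+(C-\hat C_i)A_i\rho_i\big].$$
Iterate it from $i=T$ down to $i=j+1$. The factors $\lambda_i\Sigma_i^{-1}$ are contractions that commute with $\Sigma_j$. Thus, by (12) and (16), $\beta_j:=\|\Sigma_j^{-1/2}\rho_j\|$ satisfies
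$$\beta_j\le2R\lambda_j^\alpha+2\delta\sum_{i>j}\beta_i.$$
Sum over these levels. Since $\delta(T+1)\to0$, we get $\sum_j\beta_j\lesssim1$, and hence $\beta_j\lesssim\lambda_j^\alpha+\delta$. The contribution of these levels to $\Omega$ is
$$\lesssim\sum_j\frac{\lambda_j^{2\alpha}+\delta^2}{n_j}\lesssim\frac{1+\delta^2\log^3m}m\lesssim\frac1m.$$

*Step 5: levels with $\lambda_j<\Lambda$.* These exist only if $2s<\gamma$, in which case $\lambda_0=m^{-1/\gamma}$. Let $i$ be the first level with $\lambda_i\ge\Lambda$. For $j<i$,
$$\|\rho_j\|^2\le\|\lambda_iA_i\rho_i\|^2\le\lambda_i\langle\rho_i,A_i\rho_i\rangle\le2\lambda_i\beta_i^2\lesssim\Lambda.$$
These levels therefore contribute
$$\lesssim\sum_j\frac\Lambda{\lambda_jn_j}\lesssim\frac{\log^{8/\gamma}m}m\lesssim m^{-2s/\gamma}=\lambda_0^{2s}.\qquad■$$

## 5. Limits of the Ridge Estimator

A better analysis of ridge regression could not have given Theorem 5.

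**Theorem 11** *(i) If $v=Ch$, then*
$$\mathbb E\|\hat{\mathcal U}_\lambda v-C_{YX}h\|\le\|h\|\big(\lambda^{1/2}+m^{-1/2}+(m\lambda)^{-1}\big).$$
*At $\lambda=m^{-2/3}$ this is at most $3\|h\|m^{-1/3}$.*

*(ii) There are fixed kernels and a constant $c>0$ with the following property. For each $m$ there are a law and a point with $\varphi(x)=Ch$ and $\|h\|=\sqrt2$ such that, with probability tending to one,*
$$\inf_{\lambda>0}\|\hat{\mathcal U}_\lambda\varphi(x)-\mu_{Y|x}\|\ge c\,m^{-1/3}.$$
*The same lower bound holds for the centered estimator of Song et al.*

**Proof** (i) Let $u=(C+\lambda)^{-1}v$, so $\|u\|\le\|h\|$. By (1),
$$(\hat{\mathcal U}_\lambda-\mathcal U_\lambda)v=\Xi u+\Xi(\hat C+\lambda)^{-1}(C-\hat C)u.$$
Comparing the population ridge objective at $\mathcal U_\lambda$ and at zero gives $\mathbb E\|\phi(Y)-\mathcal U_\lambda\varphi(X)\|^2\le1$. Hence $\mathbb E\|\Xi\|^2\le1/m$. Also $\mathbb E\|(C-\hat C)u\|^2\le\|h\|^2/m$. Apply Cauchy–Schwarz and (4).

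(ii) Use linear kernels on the unit balls of $\ell^2$ and $\mathbb R^2$. Let $\sigma=m^{-2/3}$ and $d=m^3$. Draw a pair of one of three equally likely types:

1. $(e_0/\sqrt2,\ (0,0))$;
2. $((e_0+e_j)/\sqrt2,\ (1,0))$, with $j$ uniform on $\{2,\dots,d+1\}$;
3. $(\sqrt\sigma e_1,\ (0,1))$.

Multiply the pair by an independent fair sign $\iota$ to obtain $(X,Y)$. The centered and uncentered population covariances then agree, and $\hat{\mathcal U}_\lambda$ does not depend on the signs. With $h=e_0+e_1$,
$$x=Ch=\frac{e_0+\sigma e_1}3+\frac1{6d}\sum_{j=2}^{d+1}e_j,\qquad \mu_{Y|x}=\Big(\frac{\sqrt2}6,\frac{\sqrt\sigma}3\Big).$$
With probability tending to one, the sampled indices $j$ are distinct, the type counts $n_1,n_2,n_3$ are within $m^{0.6}$ of $m/3$, and the sum of the signs within each type is at most $m^{0.6}$ in absolute value. We work on this event.

If $\lambda\ge\sigma$, the second coordinate of the estimate is
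$$\frac{\sqrt\sigma}3\cdot\frac{n_3\sigma}{n_3\sigma+m\lambda}\le\frac{\sqrt\sigma}6,$$
so the error is at least $m^{-1/3}/6$.

For the first coordinate, write the fit as $\sqrt2(te_0+\sum_jt_je_j)$, summing over the sampled indices. With $\rho=2m\lambda$, it minimizes
$$n_1t^2+\sum_j(1-t-t_j)^2+\rho\Big(t^2+\sum_jt_j^2\Big).$$
Setting $\omega=\rho/(1+\rho)$, the solution is
$$t_j=\frac{1-t}{1+\rho},\qquad t=\frac{n_2\omega}{n_1+n_2\omega+\rho}.$$
Its value at $x$ is $\sqrt2\,t/3+O(m^{-2})$. If $\lambda<\sigma$, then $\rho\le2m^{1/3}$, and
$$\frac12-t\ge\frac{n_1-n_2+n_2/(1+\rho)}{2(n_1+n_2\omega)}\gtrsim m^{-1/3}.$$
This proves the claim for $\hat{\mathcal U}_\lambda$.

The centered estimator is the slope of ridge regression with an unpenalized intercept $\hat c$, applied to $x$. If $\hat{\mathcal U}_\lambda x=\sum_iw_iy_i$, it equals $\sum_iw_i(y_i-\hat c)$. With $K$ the Gram matrix and $G=m\lambda(K+m\lambda I)^{-1}\preceq I$, we have $\hat c=\sum_i(G\mathbf 1)_iy_i/(\mathbf 1^\top G\mathbf 1)$. The numerator is $O(m)$. The denominator is the optimal ridge objective for the constant response one, multiplied by $m$, so
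$$\mathbf 1^\top G\mathbf 1\ge\min_t\sum_{i\text{ of type }1}(1-t\iota_i)^2\gtrsim m.$$
Hence $\hat c=O(1)$.

By symmetry, $\iota_iw_i$ is constant within each type. Its sum over a type is the ridge prediction for the indicator of that type, computed from the unsigned inputs. This is $O(1)$ for types 2 and 3 by the formulas above. For type 1 the same calculation gives $t=n_1/(n_1+n_2\omega+\rho)$ and $t_j=-t/(1+\rho)$, so it is again $O(1)$. Therefore $\sum_iw_i=O(m^{-0.4})$. Uniformly in $\lambda$, centering changes the estimate by $o(m^{-1/3})$. ■

## 6. Application: Prediction in Dynamical Systems

**Setting.** Let $X$ and $Y$ be consecutive states of a system, and suppose that we have $m=2n$ independent transitions for training. Given a belief $\Pi$ about the current state, the prediction step requires the embedding $\mu^+=\int F\,d\Pi$ of the next state. We represent $\Pi$ by $\hat v=\frac1{m'}\sum_i\varphi(z_i)$, where $z_1,\dots,z_{m'}$ are i.i.d. from $\Pi$ and independent of the training data.

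**Theorem 12** *Suppose $h=d\Pi/dP_X\in\mathcal F$. For every transition model, (5) with $\eta=1$ satisfies*
$$\mathbb E\|\bar U\hat v-\mu^+\|^2\le\frac{98\|h\|^2}m+\frac{4\|h\|}{m'}.$$

**Proof** We have $\mathbb E\hat v=Ch$ and $\mu^+=C_{YX}h$, so Theorem 5 supplies the first term. Since $\sup|h|\le\|h\|$, sampling from $\Pi$ adds at most $(\|h\|/m')\,\mathbb E\|\bar U\varphi(X)\|^2$, where $X$ is a fresh input. Append one fictitious observation to the sample. Convexity, the bound on $Z_t$ in the proof of Theorem 4, and (8) with $U=0$ give
$$\mathbb E\|\bar U\varphi(X)\|^2\le\frac1n\sum_{t=n+1}^{2n}\mathbb E\|U_t\varphi_{t+1}\|^2\le1+\frac{2n+1}n\le4.\qquad■$$

**Algorithm.** Unrolling (5) backwards expresses $\bar Uv$ through kernel evaluations. Given the values $v(x_t)$, this takes $O(m^2)$ operations and no matrix inversion.

> **Algorithm 1** One-pass embedding
>
> **Input:** $(x_t,y_t)_{t\le2n}$, query $v$, step size $\eta$.
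> 1. For $t=2n,\dots,1$, set $w_t=\eta\big[\min\{1,\tfrac{2n+1-t}n\}\,v(x_t)-\sum_{j>t}k(x_t,x_j)w_j\big]$.
> 2. Return $\sum_tw_t\phi(y_t)$.

## 7. Related work

The closest results for conditional embeddings are those of Li et al. (2022; 2024), which build on Fischer & Steinwart (2020) and Talwai et al. (2022). They assume (S) with $b\le1$, (E), and eigenvalues of order at most $i^{-1/p}$. Their norm bounds hold simultaneously over points. At a point with $a\le\frac12$ they give the exponent $s/\max\{2b+p,\gamma\}$, with a logarithmic loss when $2b+p\le\gamma$. For a fixed point, Theorem 3 removes both $p$ and the logarithm. Their bounds also gain nothing from $a>\frac12$, and give no rate at $b=0$.

For scalar regression functions inside the RKHS, linear functionals are studied by Hirshberg et al. (2019), Mou et al. (2023) and Tuo & Zou (2024). In their settings these papers obtain parametric rates for regular functionals, and Tuo & Zou also use regularity of both the function and the functional. The exponents for $b\ge\frac12$ should therefore not be regarded as new. For $b<\frac12$, Yu & Szepesvári (2012) obtained the upper bound $m^{-b}$ for kernel mean matching with a bounded density ratio, which corresponds to $a=\frac12$ and $\gamma=1$. Fukumizu et al. (2013) give rates between $m^{-1/4}$ and $m^{-1/3}$ for the prediction step, allowing more general estimates of the belief than Theorem 12 does.

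The threshold $2s\ge\gamma$ is an analogue of the smoothness threshold for root-$m$ estimation over Hölder classes (Robins et al., 2008; Liu et al., 2017). Theorem 11 reflects the plug-in bias of misspecified least squares, studied in finite dimensions by Chang et al. (2023).

Our estimators use established ideas. Averaged stochastic gradient descent and its martingale expansion go back to Polyak & Juditsky (1992); see Dieuleveut & Bach (2016) for kernels, Jain et al. (2018) for tail averaging, and Kahalé (2026) for its use in unbiased estimation. Recursion (11) is a form of iterated Tikhonov regularization (Hanke & Groetsch, 1998), with samples allocated across levels in the spirit of Giles (2008). Mourtada & Rosasco (2022) proved a trace analogue of Lemma 7 for $\gamma=1$ by exchangeability.

## 8. Conclusion

We have identified the minimax exponent for estimating a conditional embedding at a point, for well-specified and misspecified models alike. Under the hypothesis of Song et al., the optimal rate is $m^{-1/2}$, and attaining it uniformly requires replacing the ridge estimator.

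Some questions remain. We have not decided whether a logarithm is necessary when $a>\frac12$ and $2s=\gamma<1$. The lower bound is a worst case over kernels, so a particular kernel may allow faster rates. The tuning depends on $(a,b,\gamma)$ in general, although $\eta=1$ serves whenever $\theta=1$. Finally, we assume independent training pairs, and a single trajectory would need a further argument.
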